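# Sharp Iteration Complexity of Policy Gradient Methods for Discrete-time Static Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods for static output feedback (SOF) with quadratic cost are known to reach an $\epsilon$-stationary gain in $O(\epsilon^{-2})$ iterations. This paper determines their worst-case complexity. For fixed numbers $m$ of inputs and $d$ of outputs, the vanilla method needs $\Theta(n^{md-1}D/(\eta\epsilon))$ iterations, where $n$ is the plant order, $\eta$ is the step size, and $D$ is the diameter of the initial sublevel component. The upper bound is explicit, needs no nondegeneracy assumption, and extends to the natural policy gradient and Gauss-Newton methods. When the gain may grow in size, we construct plants of polylogarithmic order and conditioning on which all three methods need $\epsilon^{-2}/\mathrm{polylog}(1/\epsilon)$ iterations. Thus the optimal exponent of these methods is one in fixed dimension, and two if the constants must be polynomial in the data.

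**Index Terms:** static output feedback, policy gradient, iteration complexity

## I. Introduction

Policy gradient methods are basic tools of reinforcement learning, and linear quadratic control is one of the few settings in which their running time can be analyzed precisely. With state feedback, the cost is gradient dominated and the standard methods converge linearly to the optimum [1].

Static output feedback (SOF) behaves differently. The stabilizing gains can form a disconnected set with many stationary points [2], and deciding whether this set is nonempty is NP-hard [3]–[5]. The natural goal of a local method is therefore a stationary point, starting from a given stabilizing gain.

Duan *et al.* [6, Theorem 1] proved that the vanilla policy gradient method finds an $\epsilon$-stationary gain within $2J(K_0)/(\eta\epsilon^2)$ iterations. They obtained the same exponent for the natural policy gradient and Gauss-Newton methods. This exponent also appears in continuous time [2] and in recent model-free work [7]. Other algorithms attain the exponent $7/4$: see Feng and Ni [8] for an accelerated method for continuous-time SOF, and He and Jiang [9] for gradient descent with variable steps. For each fixed cost, Łojasiewicz-type arguments give convergence of the iterates [10] and a complexity of $o(1/\epsilon)$ [11], but with constants that depend on the cost in an unspecified way. For general smooth functions the exponent two is optimal for gradient descent even in one variable [12], although those examples are not SOF costs.

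These results leave open which rate holds uniformly over plants. Our contributions are as follows.

1. Under the assumptions and step sizes of [6], all but
$$\frac1\eta\min\Big\{\frac{2J(K_0)}{\epsilon^2},\frac{4\Lambda D}{\epsilon}\Big\},\qquad \Lambda=(md)^2\big(5(n+1)\min\{m,d\}\big)^{md-1},$$
iterates of the vanilla method are $\epsilon$-stationary. Corresponding bounds hold for the other two methods and for inexact gradients.
2. For fixed $m$ and $d$, the second term is optimal up to a constant factor, in both $\epsilon$ and $n$.
3. Exponential dependence on $md$ is unavoidable even for well-conditioned plants. As a consequence, no bound with polynomial constants can lower the exponent two for any of the three methods.

Several tools come from earlier work. The upper bound adapts the method of D'Acunto and Kurdyka [13], who bound gradient trajectories of polynomials by the length of a curve of smallest gradients, the *talweg*. Kurdyka's lectures [14] also treat discrete trajectories. The lower bounds use Chebyshev valleys, known from [13] and from Nesterov's Chebyshev–Rosenbrock function, whose long descent paths were analyzed by Jarre [15]. Our choice of delays is related to the exponents with distinct sums in [5]. The main new step is to realize such valleys in SOF costs with an unstructured gain and positive definite weights.

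**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm. $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, in which all lengths of gains are measured. We write $N=md$ and $\mathbb B=\{K\in\mathbb R^{m\times d}:\|K\|_F\le2\sqrt N\}$. The norm $\|f\|_{C^2}$ is the largest value of $|f|$, $\|\nabla f\|_F$ and $\|\nabla^2f\|$ on $\mathbb B$.

## II. Problem Statement

Consider the system
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\qquad u_t=-Ky_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^d$. Let $\mathcal A_K=A-BKC$, and let $\mathbb K$ be the open set of gains for which $\mathcal A_K$ is Schur stable. With $X_0=\mathbb E[x_0x_0^\top]$, the cost on $\mathbb K$ is
$$J(K)=\mathbb E\sum_{t\ge0}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)=\mathrm{Tr}(P_KX_0),\tag{2}$$
where
$$P_K-\mathcal A_K^\top P_K\mathcal A_K=Q+C^\top K^\top RKC.\tag{3}$$

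**Assumption 1.** $Q,R,X_0\succ0$, $(A,B)$ is controllable, $(C,A)$ is observable, $C$ has full row rank, and $K_0\in\mathbb K$ is given.

We call such data an *instance*. Put $\alpha=J(K_0)$ and $\mu=\sigma_{\min}(X_0)$. The set $\{K\in\mathbb K:J(K)\le\alpha\}$ is compact [6, Lemma 4]. Let $\mathbb S$ be its connected component containing $K_0$, let $D$ be the diameter of $\mathbb S$, and let $L=\max_{\mathbb S}\|\nabla^2J\|$. An explicit upper bound on $L$ is given in [6, Lemma 5]. Since $J(K)\ge\mathbb E[u_0^\top Ru_0]$, we also have
$$D\le\frac{2}{\sigma_{\min}(C)}\sqrt{\frac{\alpha}{\mu\,\sigma_{\min}(R)}}.\tag{4}$$

**Definition 1.** An *admissible run* is a sequence
$$K_{i+1}=K_i-\eta\,\mathcal H_i\nabla J(K_i),\tag{5}$$
where each $\mathcal H_i$ is a self-adjoint operator with spectrum in $[h_-,h_+]\subset(0,\infty)$, and $\eta>0$ satisfies $\eta h_+L\le1$. A gain is *$\epsilon$-stationary* if $\|\nabla J(K)\|_F\le\epsilon$. The index of the first such iterate is $T_\epsilon$.

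Let $\Sigma_K=\mathbb E\sum_tx_tx_t^\top$ and $\mathcal L_K=C\Sigma_KC^\top$. On $\mathbb S$ we have $\Sigma_K\succeq\mu I$, and $\|\Sigma_K\|\le\alpha/\sigma_{\min}(Q)$ and $\|P_K\|\le\alpha/\mu$ by [6, Lemma 8]. The three methods thus have the following parameters.

| Method | $\mathcal HZ$ | $1/h_+$ | $1/h_-$ |
|---|---|---|---|
| Vanilla | $Z$ | $1$ | $1$ |
| Natural | $Z\mathcal L_K^{-1}$ | $\mu\sigma_{\min}(C)^2$ | $\frac{\alpha\Vert C\Vert^2}{\sigma_{\min}(Q)}$ |
| Gauss-Newton | $(R+B^\top P_KB)^{-1}Z\mathcal L_K^{-1}$ | $\mu\sigma_{\min}(R)\sigma_{\min}(C)^2$ | $\big(\Vert R\Vert+\frac{\alpha\Vert B\Vert^2}{\mu}\big)\frac{\alpha\Vert C\Vert^2}{\sigma_{\min}(Q)}$ |

Every step size allowed in [6, Theorems 1, 3 and 4] therefore gives an admissible run.

## III. Cost Function Properties

We first show that the cost cannot have small gradients on many levels. We then describe a family of plants whose costs can be largely prescribed. Throughout,
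$$\nu=(n+1)\min\{m,d\},\qquad\Lambda=N^2(5\nu)^{N-1}.\tag{6}$$

**Lemma 1 (Degree of the Cost).** On $\mathbb K$ we have $J=\Pi/\Delta$, where $\Pi$ and $\Delta$ are polynomials of degree at most $\nu$ and $\Delta$ has no zero in $\mathbb K$.

*Proof.* Let $\Delta(K)$ be the determinant of $P\mapsto P-\mathcal A_K^\top P\mathcal A_K$ on symmetric matrices. It is nonzero on $\mathbb K$, and $\Pi=\Delta J$ is a polynomial by Cramer's rule. Neither polynomial changes under an orthogonal change of state coordinates.

Fix $K\in\mathbb R^{m\times d}$ and put $r=\min\{m,d\}$. Choose coordinates in which only the first $r$ columns of $KC$ can be nonzero. For the gain $tK$, entry $(a,b)$ of (3) is a linear equation in $P$ whose coefficients and right side have degree at most $\mathbf 1_{a\le r}+\mathbf 1_{b\le r}$ in $t$. These bounds sum to $(n+1)r$ over $a\le b$. Hence $\Delta(tK)$ and $\Pi(tK)$ have degree at most $\nu$ in $t$. Since $K$ was arbitrary, the claim follows. ∎

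**Lemma 2 (Integrated Gradient Inequality).** Let $J_{\min}=\min_{\mathbb S}J$ and
$$\varphi(t)=\min\{\|\nabla J(K)\|_F:K\in\mathbb S,\ J(K)=t\},\qquad J_{\min}\le t\le\alpha.$$
Then
$$\int_{J_{\min}}^{\alpha}\frac{dt}{\varphi(t)}\le\Lambda D.\tag{7}$$

*Proof.* We follow the talweg method of [13], with a linear perturbation that removes degeneracy. Since $\mathbb S$ is compact and connected, $\varphi$ is well defined and lower semicontinuous. On $\mathbb K\times\mathbb R$ define
$$\Theta(K,\lambda)=\nabla\|\nabla J(K)\|_F^2-\lambda\nabla J(K).$$
By Sard's theorem, almost every $V\in\mathbb R^{m\times d}$ is a regular value of $\Theta$. Fix one. Then $\Theta^{-1}(V)$ is a smooth curve. Let $\Gamma$ be its open subset on which $K\in\operatorname{int}\mathbb S$ and $\nabla J(K)\ne0$.

Almost every $t\in(J_{\min},\alpha)$ is a regular value of $J$. For such $t$, let $K^t$ minimize $\|\nabla J(K)\|_F^2-\langle V,K\rangle$ on $\mathbb S\cap\{J=t\}$. This point is interior to $\mathbb S$ because $t<\alpha$. The Lagrange condition gives $(K^t,\lambda)\in\Gamma$ for some $\lambda$, and minimality gives
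$$\|\nabla J(K^t)\|_F^2\le\varphi(t)^2+\|V\|_FD.$$
Let $k_1,\dots,k_N$ be the entries of $K$. Along $\Gamma$ we have $|dJ|\le\|\nabla J\|_F\sum_l|dk_l|$. The one-dimensional area formula, applied to $J$ and to each $k_l$, yields
$$\int_{J_{\min}}^\alpha\frac{dt}{\sqrt{\varphi(t)^2+\|V\|_FD}}\le\int_\Gamma\frac{|dJ|}{\|\nabla J\|_F}\le\sum_{l=1}^N\int_{\mathbb R}\#\big(\Gamma\cap\{k_l=c\}\big)\,dc.\tag{8}$$

Almost every $c$ is a regular value of $k_l$ on $\Gamma$. Each point counted in (8) is then a nonsingular solution of the $N$ equations $\Delta^5(\Theta-V)=0$, whose unknowns are $\lambda$ and the other $N-1$ entries of $K$. By Lemma 1, $\nabla J=W/\Delta^2$ with $\deg W\le2\nu$, and
$$\Delta^5(\Theta-V)=\Delta\,\nabla\|W\|_F^2-4\|W\|_F^2\nabla\Delta-\lambda\Delta^3W-\Delta^5V.$$
These polynomials have degree at most $5\nu$ in $K$ and at most one in $\lambda$.

The two-homogeneous Bézout theorem [16] states that $N$ equations on $\mathbb C^{N-1}\times\mathbb C$ of bidegree at most $(e,1)$ have at most $Ne^{N-1}$ nonsingular solutions. Each $k_l$ ranges over an interval of length at most $D$. The right side of (8) is therefore at most $\Lambda D$. Let $V\to0$ through regular values and apply Fatou's lemma. ∎

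For the lower bounds, fix a matrix polynomial $G(\zeta)=\sum_{l=1}^\ell G_l\zeta^l$ with $G_l\in\mathbb R^{d\times m}$. Fix also a Schur stable $\mathsf A\in\mathbb R^{n'\times n'}$, a matrix $\mathsf B\in\mathbb R^{n'\times d}$ with $\|\mathsf B\|\le1$, and $\mathsf C\in\mathbb R^{m\times n'}$. Consider the plant with state $(s,v^1,\dots,v^\ell,\chi)$, of order $d+m\ell+n'$, given by
$$s_{t+1}=0,\quad v^1_{t+1}=-u_t,\quad v^{l+1}_{t+1}=v^l_t,\quad\chi_{t+1}=\mathsf A\chi_t,\quad y_t=s_t+\sum_{l=1}^\ell G_lv^l_t.\tag{9}$$
With $\beta=1+2(\ell+1)\|\mathsf C\|^2$, its stage cost is
$$\frac{\|s\|^2+\sum_l\|v^l\|^2+\|u\|^2}{\ell+1}+2(v^1)^\top\mathsf C\chi+\beta\|\chi\|^2.\tag{10}$$
Let $X_0$ be the identity, except for the block $\mathbb E[\chi_0s_0^\top]=\mathsf B/2$ and its transpose. Then $\frac12I\preceq X_0\preceq\frac32I$, $R=I/(\ell+1)$ and $\sigma_{\min}(C)\ge1$. Young's inequality gives $\frac1{2(\ell+1)}I\preceq Q\preceq2\beta I$. Finally, define the matrices $\Phi_t=\Phi_t(K)$ by
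$$\Phi(\zeta)=\sum_{r\ge0}(KG(\zeta))^rK=\sum_{t\ge0}\Phi_t\zeta^t.\tag{11}$$

**Lemma 3 (Cost Realization).** Suppose $\bar g:=\sum_l\|G_l\|_F\le1/(6\sqrt{N\ell})$. Then $\mathbb B\subset\mathbb K$, and on $\mathbb B$
$$J(K)=\mathrm{const}+\mathcal E(K)+\sum_{t\ge0}\langle\mathsf C\mathsf A^{t+1}\mathsf B,\Phi_t\rangle,\tag{12}$$
where the input energy $\mathcal E(K)=\mathbb E\sum_t\|u_t\|^2$ satisfies
$$\big\|\mathcal E-\|\cdot\|_F^2\big\|_{C^2}\le1350\,N^{3/2}\sqrt\ell\,\bar g.\tag{13}$$

The proof is in Appendix B. The role of $\chi$ is to add a chosen linear functional of the closed-loop response to the cost. The plant (9) is not controllable, but a small perturbation will restore Assumption 1 (Appendix A).

## IV. Convergence

### A. Upper Bound for the Three Methods

**Theorem 1.** For every instance and every admissible run, the cost is nonincreasing, each segment $[K_i,K_{i+1}]$ lies in $\mathbb S$, and $K_i$ converges to a stationary point. Moreover,
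$$\sum_{i\ge0}\|\nabla J(K_i)\|_F\le\frac{4\Lambda D}{\eta h_-},\qquad\sum_{i\ge0}\|K_{i+1}-K_i\|_F\le4\sqrt{\frac{h_+}{h_-}}\,\Lambda D.\tag{14}$$
The total number of iterates that are not $\epsilon$-stationary, and hence $T_\epsilon$, is at most
$$\frac1{\eta h_-}\min\Big\{\frac{2\alpha}{\epsilon^2},\frac{4\Lambda D}{\epsilon}\Big\}.\tag{15}$$

*Proof.* Suppose $K_i\in\mathbb S$ and $g_i:=\nabla J(K_i)\ne0$, since otherwise the run stays at $K_i$. Put $Z_i=\eta\mathcal H_ig_i$ and $a_i=\langle g_i,Z_i\rangle$. The spectral bounds on $\mathcal H_i$ give
$$a_i\ge\eta h_-\|g_i\|_F^2,\qquad a_i\ge\frac{\|Z_i\|_F^2}{\eta h_+}\ge L\|Z_i\|_F^2.\tag{16}$$

Let $\theta^*\in[0,1]$ be the largest number such that $K_i-\theta Z_i\in\mathbb S$ for all $\theta\in[0,\theta^*]$. On this interval,
$$\frac{d}{d\theta}J(K_i-\theta Z_i)\le-a_i+\theta L\|Z_i\|_F^2\le-(1-\theta)a_i.$$
If $\theta^*<1$, the derivative at $\theta^*$ is negative, so the segment continues inside $\mathbb S$. This contradicts maximality. Thus $\theta^*=1$, and integration gives
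$$J(K_i)-J(K_{i+1})\ge a_i/2.\tag{17}$$
By induction this holds at every step. Summing (17) and using (16) proves the first bound in (15).

On $[K_i,K_{i+1}]$ we have $\|\nabla J\|_F\le\|g_i\|_F+L\|Z_i\|_F\le2\|g_i\|_F$. This segment meets every level $t\in[J(K_{i+1}),J(K_i)]$, so $\varphi(t)\le2\|g_i\|_F$ on that interval. The intervals have disjoint interiors. Lemma 2 and (17) now give
$$\sum_{i:\,g_i\ne0}\frac{a_i}{4\|g_i\|_F}\le\int_{J_{\min}}^\alpha\frac{dt}{\varphi(t)}\le\Lambda D.$$
By (16), $a_i/\|g_i\|_F$ is at least $\eta h_-\|g_i\|_F$ and at least $\sqrt{h_-/h_+}\,\|Z_i\|_F$. This proves (14), which implies the second bound in (15) and convergence to a stationary point. ∎

For the vanilla method, the first term of (15) is the bound of [6, Theorem 1]. The second is smaller whenever $\epsilon<\alpha/(2\Lambda D)$, and by (4) it can be bounded from the problem data. For a scalar gain $\Lambda=1$, so it equals $4D/(\eta\epsilon)$ at every plant order.

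For the other two methods, [6] measures stationarity by $\|\mathcal H_i\nabla J(K_i)\|_F$. By (14), this quantity exceeds $\epsilon$ at most $4\sqrt{h_+/h_-}\,\Lambda D/(\eta\epsilon)$ times.

**Remark 1.** Theorem 1 covers estimated gradients. If $\|\hat g-g\|_F=\theta\|g\|_F$ with $\theta\le1/2$, then $\hat g=(I+\theta\mathcal O)g$, where $\mathcal O$ is the identity or a reflection. Suppose the vanilla method uses $\eta\le2/(3L)$ and estimates with error at most $\epsilon/2$. Up to time $T_\epsilon$ it then agrees with an admissible run having $h_-=1/2$ and $h_+=3/2$. Hence $T_\epsilon\le8\Lambda D/(\eta\epsilon)$, compared with the $O(\epsilon^{-2})$ iterations in [7].

### B. Impact of Plant Order

The factor $n^{md-1}$ in (15) came from counting solutions of polynomial equations. The next result shows that SOF costs attain it.

**Theorem 2.** Let $md\ge2$ and $n\ge42m^2d$. For every sufficiently small $\epsilon>0$, there is an instance of order at most $n$, with $D\le4\sqrt{md}$, on which every admissible run satisfies
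$$T_\epsilon\ge\Big(\frac{n}{14m^2d}\Big)^{md-1}\frac1{128\,\eta h_+\epsilon}.\tag{18}$$

The proof is in Appendix C.

**Corollary 1.** Fix $m$ and $d$. For the vanilla method, take the supremum over instances of order at most $n$ with $D>0$, admissible step sizes, and $\epsilon>0$. Then
$$\sup\frac{\eta\,\epsilon\,T_\epsilon}{D}=\Theta(n^{md-1})\qquad(n\to\infty).$$

*Proof.* For $md\ge2$, combine Theorems 1 and 2. For $md=1$, the supremum is at most $4$, and any one instance with a nonstationary $K_0$ bounds it away from zero. ∎

### C. Impact of Gain Dimension

The weights used for Theorem 2 become ill-conditioned as $\epsilon\to0$. A second construction keeps all data bounded independently of $\epsilon$.

**Theorem 3.** There is an absolute constant $c$ with the following property. For $m\ge8$, $d\ge4$ and $0<\epsilon\le N^{-c}$, there is an instance such that

- $\|A\|,\|B\|\le2$, and the singular values of $C$ and $X_0$ lie in $[\frac12,2]$;
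- the eigenvalues of $Q$ and $R$ lie in $[N^{-c},N^c]$;
- $n\le N^c$, $\alpha\le N^c$ and $1\le L\le5$;

and on which every admissible run satisfies
$$T_\epsilon\ge\frac{N^{-c}}{\eta h_+}\min\Big\{\frac1{\epsilon^2},\frac{2^{\lfloor m/8\rfloor\lfloor d/4\rfloor}}{\epsilon}\Big\}.\tag{19}$$

The proof is in Appendix D. The two terms of (19) correspond to the two terms of (15).

For fixed $m\ge8$ and $d\ge4$, the theorem gives $T_\epsilon=\Omega(1/\epsilon)$ on instances of bounded order and conditioning. The $o(1/\epsilon)$ rate of [11] therefore cannot be made uniform, even on such a family.

For $m=8$ and $d=4\lceil\log_2(1/\epsilon)\rceil$, all data are polylogarithmic in $1/\epsilon$. Since $\eta h_+\le1$, we obtain $T_\epsilon\ge\epsilon^{-2}/\mathrm{polylog}(1/\epsilon)$. Thus the exponent in [6] cannot be lowered while keeping constants polynomial in the dimensions, norms, inverse singular values and initial cost.

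## V. Conclusion

We have shown that the three standard policy gradient methods for SOF satisfy an explicit $O(1/\epsilon)$ iteration bound on every instance. For a gain of fixed size, its dependence on the accuracy and on the plant order is optimal. For larger gains, exponential constants are necessary unless one accepts the exponent two.

The lower bounds are worst-case statements about admissible runs. They do not cover momentum or longer steps, as used in [8], [9]. For polynomially conditioned plants of polynomial order, the optimal constant of the $1/\epsilon$ term lies between $2^{\Omega(md)}$ and $2^{O(md\log(md))}$, and we have not closed this gap.

## Appendix

### A. Intermediate Lemma

**Lemma 4 (Long Valley).** Suppose $B\ne0$ and Assumption 1 holds, except possibly for controllability and observability. Let $\mathbb V'\subset\mathbb V\subset\mathbb K$ be compact sets with $K_0\in\mathbb V'$, such that

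1. $J>J(K_0)$ on $\partial\mathbb V$;
2. $J>J(K_0)-\delta$ on $\mathbb V$;
3. $\|\nabla J\|_F>\epsilon$ on $\mathbb V'$;
4. every polygonal path in $\mathbb V$ from $K_0$ to $\mathbb V\setminus\mathbb V'$ has length at least $\sigma$.

Then an arbitrarily small change of $A$ gives an instance with $\mathbb S\subset\mathbb V$ on which every admissible run has $T_\epsilon\ge\sigma^2/(2\eta h_+\delta)$.

*Proof.* Since $B,C\ne0$, the matrices $A$ for which controllability or observability fails form a proper algebraic subset. Stability on $\mathbb V$ and conditions 1–3 are strict inequalities on compact sets, so they survive small changes of $A$. Condition 4 does not involve $A$. We may thus assume that Assumption 1 holds.

By condition 1, the connected set $\mathbb S$ misses $\partial\mathbb V$, so $\mathbb S\subset\mathbb V$. By Theorem 1, $T=T_\epsilon$ is finite and the polygonal path through the iterates lies in $\mathbb V$. By condition 3, $K_T\notin\mathbb V'$. The Cauchy–Schwarz inequality, (16) and (17) give
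$$\sigma^2\le T\sum_{i<T}\|K_{i+1}-K_i\|_F^2\le2\eta h_+T\big(J(K_0)-J(K_T)\big)\le2\eta h_+T\delta.\qquad∎$$

### B. Proof of Lemma 3

Write $v_t=-u_t$ and $\xi_t=\sum_{l>t}G_lv_0^{l-t}$. Let $\hat v$ be the sequence equal to $Ks_0$ at time zero and zero afterwards. By (9),
$$v=\hat v+K\xi+K(G*v),\qquad\text{that is,}\qquad v(\zeta)=\Phi(\zeta)\big(s_0+\xi(\zeta)\big).\tag{20}$$
Convolution with $G$ has norm at most $\bar g$ on square-summable sequences. If $\|K\|\bar g<1$, then $v$ is square summable for every initial state, so $x_t\to0$. Hence $\mathbb B\subset\mathbb K$.

Each input is charged once directly and once in each of the $\ell$ cells $v^l$. The first and last terms of (10) thus contribute $\mathcal E(K)$ plus a constant. The variable $\chi_0$ is uncorrelated with all $v_0^l$. By (20), the middle term of (10) contributes
$$2\sum_{t\ge0}\mathbb E\big[s_0^\top\Phi_t^\top\mathsf C\mathsf A^{t+1}\chi_0\big]=\sum_{t\ge0}\langle\mathsf C\mathsf A^{t+1}\mathsf B,\Phi_t\rangle.$$
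This proves (12).

For (13), allow complex $K$ with $\|K\|_F\le b:=3\sqrt N$, and put $\|v\|_*^2=\mathbb E\sum_t\|v_t\|^2$. Since $b\bar g\le\frac12$, the Neumann series for (20) converges, and $\mathcal E(K)=\mathbb E\sum_tv_t^\top v_t$ extends holomorphically. We have $\|\hat v\|_*\le b$ and $\|\xi\|_*\le\sqrt\ell\,\bar g\le1$. Therefore $\|v\|_*\le4b$ and $\|v-\hat v\|_*\le5b^2\sqrt\ell\,\bar g$, so
$$|\mathcal E(K)-\mathrm{Tr}(K^\top K)|\le\|v-\hat v\|_*\|v+\hat v\|_*\le675N^{3/2}\sqrt\ell\,\bar g.$$
Cauchy's estimates on discs of radius one centered in $\mathbb B$ give (13). ∎

### C. Proof of Theorem 2

Put $q=6\lfloor n/(42m^2d)\rfloor\ge n/(14m^2d)$, $M=q^{N-1}$ and $\delta=4M\epsilon$. List the entries of $K$ as $k_1,\dots,k_N$, traversing the rows in alternating directions. Consecutive entries then share a row or a column.

*Step 1: a polynomial with a long valley.* Let $\mathcal C_q$ be the Chebyshev polynomial, so that $\mathcal C_q(\cos\theta)=\cos q\theta$. Define
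$$f(K)=\delta k_1^2+\sum_{l<N}\big(k_{l+1}-\mathcal C_q(k_l)\big)^2,$$
$$\mathbb V=\{f\le0.8\delta\},\qquad\mathbb V'=\mathbb V\cap\{k_1\ge\tfrac12\}.$$
As $\epsilon\to0$, the compact sets $\mathbb V$ shrink to the arc
$$\{K:\ k_1^2\le0.8,\ \ k_l=\mathcal C_{q^{l-1}}(k_1)\text{ for all }l\}\subset[-1,1]^N.$$
Let $K_0$ be the point of this arc with $k_1=\cos(\pi/6)$.

Define a vector field by $Y_1=1$ and $Y_{l+1}=\mathcal C_q'(k_l)Y_l$. It satisfies $\langle\nabla f,Y\rangle=2\delta k_1$. On the arc,
$$|Y_l|=|\mathcal C_{q^{l-1}}'(k_1)|\le\frac{q^{l-1}}{\sqrt{1-k_1^2}}\le\sqrt5\,q^{l-1},$$
so $\|Y\|<3M$ there. For small $\epsilon$ we therefore have $\mathbb V\subset\mathbb B$, and on $\mathbb V$
$$\|Y\|\le3M,\qquad|k_N-\mathcal C_M(k_1)|\le\tfrac14.$$

We check the conditions of Lemma 4 for $f$. Conditions 1 and 2 hold because $f(K_0)=0.75\delta$ and $f\ge0$. On $\mathbb V'$ we have $\|\nabla f\|_F\ge\delta/(3M)>\epsilon$, which is condition 3. A path from $K_0$ that leaves $\mathbb V'$ passes in order through $k_1=\cos(j\pi/M)$ for $j=M/6,\dots,M/3$. At these points $|k_N-(-1)^j|\le\frac14$. Condition 4 thus holds with $\sigma=\frac32\cdot\frac M6=\frac M4$.

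*Step 2: realization.* Put $\ell=2qN$, and choose distinct nodes $\zeta_{l,a}\in(0,1)$ for $1\le l\le N$ and $1\le a\le2q$. If $k_l=K_{ij}$, let $E_l\in\mathbb R^{d\times m}$ have a one in position $(j,i)$ and zeros elsewhere. By interpolation, there is a matrix polynomial $G^0$ of degree at most $\ell$ with $G^0(0)=0$ and $G^0(\zeta_{l,a})=aE_l$. Take $G=\varrho G^0$ with small $\varrho>0$. Then
$$\Phi(\zeta_{l,a})=\sum_{r\ge0}(\varrho a)^r(KE_l)^rK.$$
The Vandermonde matrix is invertible, so there are numbers $c_{r,a}$ with $\sum_ac_{r,a}a^{r'}=\mathbf 1_{r=r'}$ for $0\le r,r'<2q$. Hence, in the $C^2$ norm,
$$\varrho^{-r}\sum_ac_{r,a}\Phi(\zeta_{l,a})=(KE_l)^rK+O(\varrho),\qquad0\le r<2q.\tag{21}$$

The entry of $(KE_l)^rK$ at the position of $k_l$ is $k_l^{r+1}$. At the position of $k_{l+1}$ it is $k_l^rk_{l+1}$, because the two positions share a row or a column. Up to a constant, $f-\|K\|_F^2$ is a linear combination of these monomials. By (21), it equals, up to a constant and an $O(\varrho)$ error, a sum of $n'\le2\ell$ terms of the form $\omega\,\Phi(\zeta)_{ij}$, where $\zeta$ is a node.

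Give each such term one coordinate of $\chi$. Take $\mathsf A$ diagonal with the corresponding entry $\zeta$. Let the corresponding row of $\mathsf B$ be $\mathbf e_j^\top/\sqrt{n'}$, and the corresponding column of $\mathsf C$ be $(\omega\sqrt{n'}/\zeta)\mathbf e_i$, where $\mathbf e_i,\mathbf e_j$ are coordinate vectors. Then $\|\mathsf B\|\le1$, and this coordinate contributes exactly $\omega\,\Phi(\zeta)_{ij}$ to (12). By Lemma 3,
$$\|J-\mathrm{const}-f\|_{C^2}=O(\varrho).$$

For small $\varrho$, conditions 1–4 therefore hold for $J$. The order of the plant is at most $d+(m+2)\ell\le7qm^2d\le n$. Lemma 4 gives $\mathbb S\subset\mathbb B$, hence $D\le4\sqrt N$, and
$$T_\epsilon\ge\frac{(M/4)^2}{2\eta h_+\cdot4M\epsilon}=\frac{M}{128\,\eta h_+\epsilon}.\qquad∎$$

### D. Proof of Theorem 3

Here the error (13) can be much larger than $\epsilon$, so approximation alone is insufficient. We choose $G$ so that this error has an exact rotational symmetry along the valley.

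*Step 1: layers and delays.* Partition the row indices of $K$ into sets $I_1,\dots,I_4$, each of size at least $2\lfloor m/8\rfloor$. Partition the column indices into sets $O_1,\dots,O_4$, each of size at least $\lfloor d/4\rfloor$. We call the subscript the *layer*, and the sets $I_a\times O_a$ the *diagonal blocks*.

A *link* is a pair $(i,j)\in I_a\times O_{a+1}$ with $a\le3$. Identify the links with distinct integers $e\in\{1,\dots,N\}$, and put
$$b=3N^3+1,\qquad\tau(e)=b^3+e^3b^2+e^2b+e,\qquad\ell=2b^3.$$
Let $G(\zeta)_{ji}=\varrho\,\zeta^{\tau(i,j)}$ for each link $(i,j)$, and let all other entries vanish. Then $\bar g\le N\varrho$. The delays have the following property.

**(P1)** A multiset of at most three links is determined, among all multisets of links, by its total delay.

Indeed, the total delay of $r\le3$ links is less than $(r+1)b^3$, so a multiset with the same total has at most $r$ elements. The base-$b$ digits of the total then give its size and its first three power sums. Newton's identities determine the multiset.

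A *walk* from $j_0$ to $i_{r+1}$ is a list $w=(j_0,e_1,\dots,e_r,i_{r+1})$ with links $e_k=(i_k,j_k)$. Its delay is $\tau(w)=\sum_k\tau(e_k)$, and its monomial is $K^w=\prod_{k=0}^rK_{i_{k+1}j_k}$. By (11),
$$(\Phi_t)_{ij}=\sum_{w\text{ from }j\text{ to }i,\ \tau(w)=t}\varrho^rK^w.\tag{22}$$
Call $w$ *straight* if all factors of $K^w$ lie in diagonal blocks. Its links then start in consecutive increasing layers, so $r\le3$.

**(P2)** If $w$ is straight and $w'\ne w$ has the same endpoints and delay, then $w'$ reorders the links of $w$, and at least two factors of $K^{w'}$ lie outside the diagonal blocks.

The first assertion follows from (P1). The sum over all factors of the row layer minus the column layer is unchanged by reordering, and it is zero for $w$. Hence $w'$ cannot have exactly one factor outside the diagonal blocks. If it had none, its links would be in increasing order of layer and it would equal $w$.

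*Step 2: the input energy.* The coordinates of $s_0$ and of the $v_0^l$ are orthonormal random variables. Thus $\mathcal E$ is the sum of the squared responses to these coordinates, over all inputs $i$ and times $t$. The response to coordinate $j$ of $s_0$ is (22).

By (20), the response to coordinate $i_0$ of $v_0^l$ is $\sum\varrho^{r+1}K^w$. This sum runs over links $e_0=(i_0,j_0)$ with $\tau(e_0)\ge l$ and walks $w$ from $j_0$ to $i$ with $\tau(e_0)+\tau(w)=t+l$. Suppose one such $w$ is straight. Then $e_0$ and the links of $w$ start in distinct layers, so there are at most three of them. By (P1), every other term uses the same links. It also has the same $e_0$, since no other of these links starts at $i_0$. Hence (P2) applies.

Each response therefore has one of two forms. Either it contains no straight walk, or it contains exactly one and all other terms have at least two factors outside the diagonal blocks. After squaring and summing, we obtain, up to terms of degree at least two in the entries outside those blocks,
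$$\mathcal E(K)\equiv\sum_{w\text{ straight}}\Big(1+\varrho^2\sum_{\text{links }(i,j_0)}\tau(i,j_0)\Big)\varrho^{2r}(K^w)^2.\tag{23}$$
The coefficients do not depend on the row indices of $w$. Summing over these indices shows that the right side of (23) is a polynomial in the squared column norms of the diagonal blocks.

*Step 3: the cost.* Put $N_0=\lfloor m/8\rfloor\lfloor d/4\rfloor$, and let $0\le p<N_0$ be an integer to be chosen. In each diagonal block select $p+1$ disjoint pairs of entries, each pair lying in one column. Read each pair as a complex number. Write the four resulting vectors, indexed by $0,\dots,p$, as
$$z^{(1)},\quad\sqrt2\,z^{(2)},\quad\sqrt2\,z^{(3)},\quad z^{(4)}.$$
Put $z=z^{(1)}$, and let $U$ collect all remaining entries of $K$.

Let $\mathcal R_\theta$ multiply every $z_j^{(a)}$ by $\exp(\mathrm i2^j\theta)$. Call a function *compatible* if, on $\{U=0\}$, it is invariant under all $\mathcal R_\theta$ and its gradient in $U$ vanishes. By (23), $\mathcal E$ is compatible. Define
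$$S(K)=\|U\|^2+\sum_{a=1}^3\|z^{(a+1)}-z^{(a)}\|^2=\|K\|_F^2-2\sum_{a=1}^3\mathrm{Re}\langle z^{(a)},z^{(a+1)}\rangle,$$
$$F(z)=\sum_{j=0}^p(|z_j|^2-1)^2+\sum_{j<p}|z_{j+1}-z_j^2|^2.$$
The expansion of $F$ consists of constants and multiples of $z_j\bar z_j$, $\mathrm{Re}(z_jz_j\bar z_{j+1})$ and $z_j\bar z_jz_j\bar z_j$. In each product, take the $a$-th factor from $z^{(a)}$, and then take the real part. This gives a compatible polynomial $\tilde F$ that equals $F(z)$ when the four vectors $z^{(a)}$ agree.

Each nonconstant real monomial of $\tilde F$, of $S-\|K\|_F^2$ and of $\mathrm{Im}\,z_0$ takes one factor from each of several consecutive diagonal blocks. It is therefore $K^w$ for a straight walk $w$. Replace it by $\varrho^{-r}(\Phi_{\tau(w)})_{i_{r+1}j_0}$. By (P2), this changes nothing if $r\le1$. Otherwise it adds at most five monomials with the same degree and coefficient, each at least quadratic in $U$. Thus $\tilde F$ becomes a compatible polynomial $\hat F$ that agrees with it on $\{U=0\}$.

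Any functional $\sum_{t=0}^{3\ell}\langle W_t,\Phi_t\rangle$ is available in (12). Take $\mathsf A$ to be the shift on $3\ell+2$ blocks of size $d$, take $\mathsf B$ to be the inclusion of the first block, and take $\mathsf C=[0,W_0,\dots,W_{3\ell}]$. For parameters $\gamma,\vartheta>0$ and small $\varrho$, Lemma 3 now gives a plant with
$$J=c_0+J_0+\vartheta\,\mathrm{Im}\,z_0,\qquad J_0=S+\gamma\hat F+\big(\mathcal E-\|K\|_F^2\big)\tag{24}$$
on $\mathbb B$, where $c_0$ is constant and $J_0$ is compatible.

*Step 4: parameters.* The polynomial $\hat F$ has $O(N)$ monomials of degree at most four, with bounded coefficients. Hence $\|\hat F\|_{C^2}\le F_*:=c_1N^3$ for an absolute constant $c_1\ge1$. Set
$$\gamma=(1000F_*)^{-2},\qquad\varrho=\frac{\gamma}{1000\cdot1350\,N^{5/2}\sqrt\ell},\qquad\epsilon_0=\frac{\gamma}{48000\sqrt N}.$$
Given $\epsilon\le\epsilon_0$, let $p$ be the largest integer with $p<N_0$ and $2^p\le\epsilon_0/\epsilon$. Put
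$$\vartheta=24\sqrt N\,2^p\epsilon\le\gamma/2000.$$
Lemma 3 applies, and the error (13) is at most $\gamma/1000$. Consequently $\|\nabla^2J-\nabla^2S\|\le\frac12$ on $\mathbb B$. Since $0\le S\le2\|K\|_F^2$, we obtain
$$\|\nabla^2J\|\le\tfrac92,\qquad\nabla^2_{UU}J\succeq\tfrac32I\qquad\text{on }\mathbb B.\tag{25}$$

*Step 5: the valley.* Define
$$\Psi=S+\gamma F(z),\qquad\mathbb V=\{\Psi\le\gamma/100\},\qquad\mathbb V'=\mathbb V\cap\{\mathrm{Re}\,z_0\ge\tfrac12\}.$$
On $\mathbb V$ we have
$$0.9\le|z_j|^2\le1.1,\qquad|z_{j+1}-z_j^2|\le0.1.\tag{26}$$
For $K\in\mathbb V$, let $K'$ have $U=0$ and all four vectors $z^{(a)}$ equal to $z$. Then $\|K-K'\|_F^2\le9S(K)\le\gamma$ and $\|K'\|_F^2\le6.6(p+1)\le N/4$. In particular, $\|K\|_F\le\sqrt N$. Since $\hat F(K')=F(z)$,
$$|J_0-\Psi|\le\gamma F_*\sqrt\gamma+\gamma/1000=\gamma/500\qquad\text{on }\mathbb V.\tag{27}$$

Let $K_0$ minimize $J_0$ over $\mathbb V$. The set $\mathbb V$ is preserved by $\mathcal R_\theta$ and by setting $U=0$. By compatibility and (25), we can choose $K_0$ with $U=0$ and $z_0>0$. Then $K_0\in\mathbb V'$. We now check the four conditions of Lemma 4.

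1. The function $\Psi$ vanishes when $U=0$ and all $z_j^{(a)}=1$. By (27), $J(K_0)-c_0\le\gamma/500$. On $\partial\mathbb V$ we have $J-c_0\ge\gamma/100-\gamma/500-\gamma/1000>\gamma/500$.

2. On $\mathbb V$ we have $J\ge J(K_0)-\sqrt{1.1}\,\vartheta$. We may take $\delta=2\vartheta$.

3. Let $K\in\mathbb V'$, and obtain $\bar K$ from it by setting $U=0$. Compatibility and (25) give $\|U\|\le\|\nabla J(K)\|_F$, and hence $\|\nabla J(\bar K)\|_F\le6\|\nabla J(K)\|_F$. By (24),
$$\frac{d}{d\theta}\Big|_{\theta=0}J(\mathcal R_\theta\bar K)=\vartheta\,\mathrm{Re}\,z_0\ge\frac\vartheta2.$$
The curve $\mathcal R_\theta\bar K$ has speed at most $2^p\sqrt N$. Thus $\|\nabla J(\bar K)\|_F\ge12\epsilon$ and $\|\nabla J(K)\|_F\ge2\epsilon$.

4. Along a path in $\mathbb V$ from $K_0$ to $\mathbb V\setminus\mathbb V'$, let $\theta_j$ be the net change of a continuous argument of $z_j$. At the endpoint $\cos\theta_0<0.5/\sqrt{0.9}<\cos1$, so $|\theta_0|>1$. By (26), $z_{j+1}/z_j^2$ stays within $1/9$ of $1$. Hence
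$$|\theta_{j+1}-2\theta_j|\le2\arcsin(1/9)<\tfrac14.$$
It follows that $|\theta_{j+1}|-\frac14\ge2(|\theta_j|-\frac14)$, and so $|\theta_p|\ge\frac34\,2^p$. Since $|z_p|\ge\sqrt{0.9}$, the path has length at least $\sigma=2^{p-1}$.

Our choice of $p$ gives $2^p\ge\frac12\min\{\epsilon_0/\epsilon,2^{N_0}\}$. Lemma 4 therefore yields
$$T_\epsilon\ge\frac{4^{p-1}}{4\eta h_+\vartheta}=\frac{2^p}{384\sqrt N\,\eta h_+\epsilon}\ge\frac{\epsilon_0}{768\sqrt N\,\eta h_+}\min\Big\{\frac1{\epsilon^2},\frac{2^{N_0}}\epsilon\Big\}.$$

*Step 6: size of the data.* The quantities $\ell$, $1/\varrho$, $1/\epsilon_0$ and $n=d+m\ell+d(3\ell+2)$ are bounded by fixed powers of $N$. So is $\|\mathsf C\|=O(N\varrho^{-3})$, and therefore so are $\|Q^{\pm1}\|$ and $\|R^{\pm1}\|$. We also have $\|B\|=1$, and the singular values of $C$ lie in $[1,1+\bar g]$.

Before the perturbation in Lemma 4, $A$ is nilpotent with $\|A\|\le1$. Since $J(0)=c_0+\gamma(p+1)$, we obtain
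$$\alpha\le J(0)\le n\|Q\|\,\mathrm{Tr}X_0.$$
By (25), a sufficiently small perturbation leaves $1\le L\le5$. It also leaves $\|A\|\le2$ and increases $\alpha$ by at most one. Since $N\ge32$, a large absolute constant $c$ gives all the stated bounds. ∎
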